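# The Tail Exponent of Delays in FIFO Networks with Heavy-Tailed and Self-Similar Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fluid FIFO networks of arbitrary topology in which routes have at most $N$ links and link loads are at most $\rho<1$. The sources may be dependent. Each satisfies, around its mean rate and with a common time constant, a heavy-tailed self-similar envelope with tail index $\alpha\in(1,2)$ and Hurst parameter $H$. No envelope is assumed inside the network. We seek the best power law $w^{-\theta}$ that bounds, uniformly over all such networks, the fraction of the total traffic whose end-to-end delay exceeds $w$. If $\rho N\le 1/16$, the best exponent is the single-node value $\alpha(1-H)$. Once $\rho N$ exceeds a large absolute constant, it is of order $\min\{1-H,1/N\}$, whatever the load. The upper bound on delays is non-asymptotic and allows cycles. The matching lower bound uses feedforward networks with synchronized, leaky-bucket constrained sources. It follows that the worst-case delay quantiles at small violation probabilities are exponential in $N$, in contrast with the polynomial bounds known for tandems.

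## I. Introduction

Data traffic is bursty on many time scales, and heavy-tailed self-similar processes are a standard way to describe it [1], [2]. Such a description can be fitted where traffic enters a network. Delays, however, are caused by traffic that has already passed through other queues.

The stochastic network calculus usually avoids this difficulty by considering a tandem of $N$ nodes and assuming a description of the cross traffic at every node. Delays then grow as $\Theta(N\log N)$ for exponentially bounded traffic [3], [4], and are bounded by $N$ times a power of $\log N$ for fractional Brownian traffic [5]. Liebeherr, Burchard and Ciucu [6] introduced the heavy-tailed self-similar (*htss*) envelope. For fluid traffic in a tandem, they bounded the delay tail by $O(w^{-\alpha(1-H)}\log w)$ and the delay quantiles by a polynomial in $N$. In that setting, the tail exponent is that of a single node.

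Less is known when only the sources are described. For FIFO networks with leaky-bucket sources, Charny and Le Boudec [7] gave a delay bound that is independent of the topology when $\rho<1/(N-1)$. At higher loads, worst-case delays are unbounded as the network grows [7], [8], and a network with cycles can be unstable [9]. Bounds for a given cyclic topology are discussed in [10]. Bramson [11] used an entropy function to prove stability, at every load below one, of FIFO networks with renewal arrivals in which all classes at a node have the same mean service time. That result concerns a fixed network and does not give a delay bound that is uniform in its size.

In this paper we assume *htss* envelopes at the sources only. Let $\theta^*$ be the best exponent of a power-law bound on the fraction of the total traffic delayed by more than $w$, valid for all fluid FIFO networks with given $N$ and $\rho$. We prove that, for an absolute constant $c_1$,

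$$
\theta^*=\alpha(1-H)\quad\text{if }\rho N\le \tfrac1{16},
\qquad
\theta^*=\Theta\bigl(\min\{1-H,\,1/N\}\bigr)\quad\text{if }\rho N\ge c_1 .
$$

The constants implied by $\Theta$ are absolute. On long routes, therefore, a network can produce much heavier tails than its sources, and the hop count determines how much heavier. We have not optimized the constants, and $c_1$ is large.

The upper bound builds on Bramson's observation that a FIFO link dissipates entropy. We measure entropy at a sequence of time resolutions, using the taut string familiar from video smoothing [12] and statistics [13]. At a fixed resolution entropy is no longer monotone, because a link can turn fine fluctuations into coarse ones. Our main estimate says that this conversion loses a fraction of order at least $1/N$ with each doubling of the time scale. The resulting recursion resembles Widman's hole-filling argument [14].

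The lower bound shows that a loss of this order can be achieved. It starts from a variant of the construction in [8], which delays only a tiny share of the traffic. It then reuses each bursty flow many times, restoring its bursts with fluctuations on a much finer time scale.

Section II gives the model and Section III the entropy estimates. Upper and lower bounds on delays are proved in Sections IV and V. Section VI discusses their scaling, and Section VII concludes.

## II. Traffic and Network Model

A network has finitely many links $j$, with capacities $C_j$, and finitely many flows $f$, with rates $r_f>0$. Flow $f$ follows a fixed route $j(f,1),j(f,2),\dots$ of at most $N$ links. We call $k=(f,n)$ a *hop*, set $r_k=r_f$, and write $k\in j$ if $j(f,n)=j$. We assume that

$$
\sum_{k\in j}r_k\le\rho\, C_j\quad\text{for all } j,\qquad \rho<1. \tag{1}
$$

**Sources.** The traffic $A_f(t)$ sent in $[0,t]$ is a random increasing homeomorphism of $[0,\infty)$. No bound on its peak or minimum rate is needed. With $A_f(s,t)=A_f(t)-A_f(s)$, we assume for all $s<t$ and $\sigma>0$ that

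$$
E\,A_f(s,t)=r_f(t-s),\qquad
\Pr\bigl(A_f(s,t)>r_f(t-s)+\sigma(t-s)^H\bigr)\le K_f\sigma^{-\alpha}, \tag{2}
$$

where $1<\alpha<2$ and $0<H<1$. This is the *htss* envelope of [6], with its rate equal to the mean rate. The joint law of the sources is arbitrary.

Let $\delta>0$ be a time constant such that $K_f\le r_f^\alpha\delta^{\alpha(1-H)}$ for all $f$. For $Z=A_f(t,t+s)/(r_fs)$, the envelope then reads

$$
\Pr(Z>1+y)\le (b/y)^\alpha\quad (y>0),\qquad b=(\delta/s)^{1-H}. \tag{3}
$$

**Links.** The network is initially empty. Traffic that reaches link $j$ at time $t$ leaves it at time $\tau_j(t)\ge t$, where $\tau_j$ is an increasing homeomorphism of $[0,\infty)$. The arrivals at successive hops are $A_{f,1}=A_f$ and $A_{f,n+1}=A_{f,n}\circ\tau_{j(f,n)}^{-1}$. With $A_j=\sum_{k\in j}A_k$, set

$$
B_j(t)=\sup_{0\le s\le t}\{A_j(s,t)-C_j(t-s)\},\qquad V_j(t)=t+B_j(t)/C_j .
$$

An ideal FIFO link has $\tau_j=V_j$. We require only $|\tau_j-V_j|\le\delta$. Our upper bounds apply to every measurable solution of these relations.

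**Delays.** We define

$$
\varepsilon_t(w)=\frac{E\,[\text{traffic sent in }[0,t]\text{ with end-to-end delay}>w]}{t\sum_f r_f}.
$$

Let $\varepsilon^*(w)$ be the supremum of $\limsup_{t\to\infty}\varepsilon_t(w)$ over all networks and sources with the given $N,\rho,\alpha,H,\delta$. Then

$$
\theta^*=\sup\{\theta:\ \varepsilon^*(w)=O(w^{-\theta})\text{ as }w\to\infty\}.
$$

We write $x\lesssim y$ if $x\le cy$ with an absolute constant $c$. Constants $c_\alpha$ depend only on $\alpha$.

## III. Entropy of Traffic at a Given Resolution

This section concerns one sample path. Set

$$
s_i=2^{i+1}\delta,\qquad \sigma_i=12Ns_i .
$$

Fix an integer $i^*\ge0$ and a horizon $t^*$ that is a multiple of $s_{i^*}$. We assume that all $A_f$ and $\tau_j$ are piecewise linear and that $|\tau_j-V_j|\le s_0$ on $[0,t^*]$. Section IV reduces the general case to this one.

### A. Flows and Links as Changes of Time

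Let $\mathcal F$ be the set of increasing piecewise linear homeomorphisms of $\mathbb R$ with slope one outside a bounded set. For an interval $J$, we write $F(J)$ for the increment of $F$ over $J$ and $F[J]$ for the image of $J$. The norm $\|\cdot\|$ is the supremum norm.

Step functions are right-continuous and have finitely many jumps $\Delta z=z-z_-$. We write $\int\Gamma|dz|=\sum\Gamma|\Delta z|$ and $\mathrm{TV}(z)=\sum|\Delta z|$. If $z$ has bounded support and $F,G\in\mathcal F$, summation by parts gives

$$
\int z\,d(F-G)=\sum (G-F)\,\Delta z\le\|F-G\|\,\mathrm{TV}(z). \tag{4}
$$

Outside $[0,t^*]$, we redefine $A_k$ as its linear continuation with slope $r_k$, and $\tau_j,V_j$ as their continuations with slope one. By (1),

$$
dA_j\le C_j\,dV_j \quad\text{on }\mathbb R. \tag{5}
$$

Equality holds on the *busy periods*, the components of $\{t\in[0,t^*]:B_j(t)>0\}$.

Give a bit of flow $f$ the label $x$ if an amount $r_fx$ of the flow precedes it. Its arrival and departure times at hop $k\in j$ are

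$$
T_k(x)=A_k^{-1}(r_kx),\qquad U_k=\tau_j\circ T_k .
$$

Both functions lie in $\mathcal F$, with breakpoints in $[0,x_k]$, where $x_k=A_k(t^*)/r_k$. If $k'$ is the next hop of the flow, then $x_{k'}\le x_k$. Moreover, $T_{k'}$ agrees with $U_k$ up to $x_{k'}$ and has slope one thereafter.

### B. Smoothing and Entropy

The following properties of the taut string are standard, except perhaps for the weight in (7).

**Lemma 1 (Taut string).** *For $F\in\mathcal F$ and $\sigma>0$, there is $F^\sigma\in\mathcal F$ with $\|F^\sigma-F\|\le\sigma$ and with breakpoints among those of $F$, whose slope $u$ has the following properties.*

*(a) It jumps up only where $F^\sigma=F+\sigma$, and down only where $F^\sigma=F-\sigma$.*

*(b) On a maximal interval $I$ where $u\le c$, with $c<1$, we have $F^\sigma(I)=F(I)+2\sigma$. On a maximal interval where $u>c$, with $c\ge1$, we have $F^\sigma(I)=F(I)-2\sigma$.*

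*(c) Let $\Psi$ be convex and differentiable on $(0,\infty)$, with $\Psi(1)=\Psi'(1)=0$, and let $\zeta=\Psi'(u)$. Then*

$$
\int\zeta\,d(F-F^\sigma)=\sigma\,\mathrm{TV}(\zeta). \tag{6}
$$

*If $G\in\mathcal F$ satisfies $\|G-F\|\le s\le\sigma$, and $\Gamma\ge0$ is a step function, then*

$$
\int\Gamma\,[\Psi(G')-\Psi(u)]\,dx\ \ge\ (\sigma-s)\int\Gamma|d\zeta|-2\sigma\int|\zeta_-||d\Gamma| . \tag{7}
$$

*Proof.* Minimize $\int(G'-1)^2$ over continuous piecewise linear $G$ with the breakpoints of $F$, slope one on the unbounded pieces, and $\|G-F\|\le\sigma$. The derivative with respect to the value at a breakpoint is $-2\Delta G'$, which gives (a). Applying (a) at both ends of $I$ gives (b). The case $c=0$ of (b) shows that $u>0$, so $F^\sigma\in\mathcal F$.

Eq. (6) follows from (4) and (a). By convexity, the left side of (7) is at least

$$
\int\Gamma\zeta\,d(G-F^\sigma)=\sum(F^\sigma-G)\,(\Gamma\Delta\zeta+\zeta_-\Delta\Gamma).
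$$

Here $(F^\sigma-G)\Delta\zeta\ge(\sigma-s)|\Delta\zeta|$ by (a), and $|F^\sigma-G|\le2\sigma$. $\square$

Taking $\Gamma=1$ in (7) shows that $F^\sigma$ minimizes $\int\Psi(G')$ among all $G\in\mathcal F$ within distance $\sigma$ of $F$.

With $\bar u=\min\{u,8\}$, define

$$
\psi(u)=u-1-\log u,\qquad h(u)=u\log\bar u-\bar u+1,\qquad
\chi(u)=\begin{cases}\log^2u,&u\le1,\\ \psi(u),&u\ge1.\end{cases}
$$

Lemma 1(c) applies to $\psi$ and $h$, with $\psi'(u)=1-1/u$ and $h'(u)=\log\bar u$. We have $\psi\le\chi$. The function $q(u)=\min\{|u-1|,(u-1)^2\}$ satisfies $q\lesssim h\lesssim q$ and $q\lesssim\chi$.

The *entropy of $F$ at resolution $\sigma$* is $\mathrm{Ent}_\sigma(F)=\int\psi\bigl((F^\sigma)'\bigr)\,dx$. For every positive step function $z$ that equals one outside a bounded set,

$$
\mathrm{Ent}_\sigma(F)\ge\int\log z\,dx+\int(1-z)\,dF-\sigma\,\mathrm{TV}(z). \tag{8}
$$

This follows from $\psi(u)\ge\log z+(1-z)u$ and (4). By (6), equality holds for $z=1/(F^\sigma)'$.

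We apply this smoothing to links, hops and sources.

**Links.** For $i\ge-1$, let $v_{j,i}$ be the slope of $V_j^{s_i}$, and set

$$
d_{j,i}=\int h(v_{j,i})\,dt,\qquad D_i=\sum_jC_jd_{j,i}.
$$

Both are nonincreasing in $i$. The quantity $D_i$ measures the entropy dissipated at resolution $s_i$. We measure the stretching and the compression caused by a link through

$$
\gamma_{j,i}=\max_{l\ge i}\,(\bar v_{j,l}-1)_+,\qquad
\lambda_{j,i}(t)=\sup_{J\ni t}\,\log_+\frac{|J|}{V_j(J)+2s_i},
$$

where $J$ ranges over bounded intervals. Since $v_{j,l}\equiv1$ for large $l$, $\gamma_{j,i}$ is a step function with values in $[0,7]$.

**Hops.** For $i\ge0$ and $k\in j$, let $u_{k,i}$ be the slope of $U_k^{\sigma_i}$, and let $\Gamma_{k,i}=1/N+\gamma_{j,i}\circ T_k$. Set

$$
X_i=\sum_kr_k\int\chi(u_{k,i})\,dx,\qquad
P_i=\sum_kr_k\int\Gamma_{k,i}\,\psi(u_{k,i})\,dx .
$$

**Sources.** For $0\le i\le i^*$, let $G_{f,i}\in\mathcal F$ be the inverse of the linear interpolation of $A_{f,1}/r_f$ on the grid $s_i\mathbb Z$. Then $\|G_{f,i}-T_{f,1}\|\le s_i$. Set

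$$
S_i=\sum_fr_f\int\chi(G_{f,i}')\,dx .
$$

### C. Single Link Analysis

We omit indices that are held fixed, and write $\hat V=V_j^{s_i}$.

**Lemma 2 (Estimates at one link).** *For every link and $0\le i\le i^*$:*

*(a) $\int(v-1)\,dt\ge0$, and $\int\log\bar v\,dA-C\int(v-1)\,dt\ge\frac12Cd_i$.*

*(b) $\mathrm{TV}(\gamma)\le\mathrm{TV}(\bar v)\le16(d_{i-1}-d_i)/s$.*

*(c) With $z_k=1/u_k$, we have $\sum_{k\in j}r_kz_k(T_k^{-1}(t))\le6C$ for all $t$.*

*Proof.* (a) We may assume $v\not\equiv1$. Then $\hat V(t)-t$ attains its minimum at a point where $v$ jumps up. By Lemma 1(a) and $V(t)\ge t$, this minimum is at least $s$. Hence $\hat V(t)-t=s$ wherever $V(t)=t$, in particular for $t\le0$. This proves the first claim. It also shows that $v=1$ almost everywhere outside the busy periods. By (5) and (6),

$$
\int\log\bar v\,dA=C\int\log\bar v\,dV\ge C\int v\log\bar v\,dt .
$$

Finally, $v\log\bar v-v+1\ge h(v)/2$, because $\log8>2$.

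(b) Eq. (7) with $\Gamma=1$ and $G=V^{s/2}$ gives $d_{i-1}-d_i\ge\frac s2\mathrm{TV}(\log\bar v)\ge\frac s{16}\mathrm{TV}(\bar v)$.

For $0<y<7$, the set $\{\gamma>y\}$ is a finite union of intervals $J$, each a component of $\{v_l>1+y\}$ for some $l\ge i$. By Lemma 1(b),

$$
\hat V(J)\ge V(J)-2s_l=V^{s_l}(J)>(1+y)|J| . \tag{9}
$$

Thus each component of $\{\gamma>y\}$ contains a component of $\{v>1+y\}$. Integrating the numbers of components over $y$ gives $\mathrm{TV}(\gamma)\le\mathrm{TV}(\bar v)$.

(c) Let $x=T_k^{-1}(t)$. The hops with $z_k(x)\le1$ contribute at most $C$. For any other hop, Lemma 1(b) with $c=u_k(x)$ provides an interval $I_k\ni x$ with $U_k^\sigma(I_k)=2\sigma$ on which $u_k\le u_k(x)$. Hence $|I_k|\ge2\sigma z_k(x)$.

On $I_k$ we have $|U_k-U_k(x)|\le4\sigma$. Therefore $T_k[I_k]$ lies in $J=\{t':|V(t')-V(t)|\le5\sigma\}$. By (5), $\sum r_k|I_k|\le A(J)\le10\sigma C$, so these hops contribute at most $5C$. $\square$

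### D. Multi-Node Analysis

The next lemma bounds the dissipation by the entropy supplied by the sources. Its error terms are differences between adjacent resolutions.

**Lemma 3 (Entropy balance).** *There is an absolute constant $c_2$ such that, for $1\le i\le i^*$,*

$$
\tfrac12D_i\le S_i+2(P_{i-1}-P_i)+c_2N(D_{i-1}-D_i).
$$

*Proof.* Fix a hop $k\in j$. Let $z=1/u_{k,i}$ and $a=\bar v\circ T$. Since $\|U-\hat V\circ T\|\le2s$, Eq. (4) gives

$$
\begin{aligned}
\int(1-z)\,dU&\le\int(1-z)\,v(T)\,dT+2s\,\mathrm{TV}(z)\\
&\le\int(1-za)\,dT+\int(v-1)\,dt+2s\,\mathrm{TV}(z).
\end{aligned}
$$

Apply (8) to $U$ with the function $z$, where equality holds, and to $T$ with the function $za$. Subtracting yields

$$
\int\log a\,dx-\int(v-1)\,dt\le\mathrm{Ent}_\sigma(T)-\mathrm{Ent}_\sigma(U)+R_k, \tag{10}
$$

where $R_k=2s\,\mathrm{TV}(z)+\sigma[\mathrm{TV}(za)-\mathrm{TV}(z)]$.

We have $\Delta(za)=a\Delta z+z_-\Delta a$ and $a-1+2s/\sigma\le\Gamma_{k,i}$. Hence

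$$
R_k\le\sigma\int\Gamma_{k,i}|dz|+\sigma\int z_-|da| .
$$

For the first term, use (7) with $F=U$, $G=U^{\sigma/2}$ and $\Psi=\psi$. Since $\Gamma_{k,i}\le\Gamma_{k,i-1}$, this gives

$$
\sigma\int\Gamma_{k,i}|dz|\le2\int\bigl[\Gamma_{k,i-1}\psi(u_{k,i-1})-\Gamma_{k,i}\psi(u_{k,i})\bigr]dx+4\sigma\int(1+z_-)|d\Gamma_{k,i}| .
$$

The jumps of $a$ and $\Gamma_{k,i}$ are those of $\bar v$ and $\gamma$, which are common to all hops at the link. Lemma 2(b), (c) and $\sigma=12Ns$ therefore imply

$$
\sum_kr_kR_k\le2(P_{i-1}-P_i)+c_2N(D_{i-1}-D_i).
$$

Now multiply (10) by $r_k$ and sum over all hops. By (1) and Lemma 2(a), the left side is at least $D_i/2$.

If $k'$ follows $k$ on a route, then $\mathrm{Ent}_\sigma(T_{k'})\le\mathrm{Ent}_\sigma(U_k)$. Indeed, continuing $U_k^\sigma$ with slope one after $x_{k'}$ gives a function within distance $\sigma$ of $T_{k'}$. The entropy terms thus telescope along each route, and their sum is at most $\sum_fr_f\mathrm{Ent}_\sigma(T_{f,1})\le S_i$. $\square$

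Conversely, a flow cannot become bursty unless its source is bursty or the links on its route dissipate entropy.

**Lemma 4 (Accumulation along routes).** *For $0\le i\le i^*$,*

$$
X_i\lesssim N^2(D_i+S_i),\qquad P_i\lesssim N(D_i+S_i)+N^2(D_{i-1}-D_i).
$$

*Proof.* Fix $k=(f,n)$ and write $u=u_{k,i}$, $G=G_{f,i}$. For $1\le m\le n$, a subscript $(m)$ refers to link $j(f,m)$. Set $v_{(0)}=G'$. For an interval $I\subset[0,x_k]$, let

$$
J_0=I,\qquad J_m=T_{f,m}[I]\quad(1\le m\le n),\qquad J_{n+1}=U_k[I].
$$

*Labels with $u>1$.* Let $0<y\le1/(N+1)$ and $c=1+2(N+1)y$. For $0\le m\le n$,

$$
|J_{m+1}|\le(1+y)|J_m|+4s+\int_{J_m}(v_{(m)}-1-y)_+ .
$$

Since $(1+y)^{N+1}\le c\le3$ and $12(N+1)s\le2\sigma$, iteration gives

$$
U_k(I)-2\sigma-c|I|\le3\sum_{m=0}^n\int_{J_m}(v_{(m)}-1-y)_+ .
$$

If $I$ is a component of $\{u>c\}$, the left side equals $\int_I(u-c)$, by Lemma 1(b). Sum over these components, whose images are disjoint, and integrate over $y$. As $\int_1^3(u-c)_+\,dc\ge\chi(u)$ for $u\ge1$, we obtain

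$$
\int_{\{u>1\}}\chi(u)\,dx\le6(N+1)\sum_{m=0}^n\int q(v_{(m)})
\lesssim N\Bigl(\int\chi(G')\,dx+\sum_{m=1}^nd_{(m)}\Bigr). \tag{11}
$$

*Labels with $u<1$.* Let $u(x)<1$, and let $I\ni x$ be the maximal interval on which $u\le u(x)$. Put $\Lambda_m=|J_m|+4ms$. By Lemma 1(b),

$$
\Lambda_{n+1}\le U_k(I)+2\sigma\le u(x)\Lambda_0 .
$$

For $1\le m\le n$ we have $\Lambda_{m+1}\ge V_{(m)}(J_m)+2s+4ms$, and so

$$
\log(\Lambda_m/\Lambda_{m+1})\le\lambda_{(m)}(T_{f,m}(x)).
$$

Also $\Lambda_1\ge G(I)$. By Jensen's inequality, $\log(\Lambda_0/\Lambda_1)$ is at most the average of $\log_+(1/G')$ over $I$. Let $\mu(x)$ be the supremum of such averages over intervals containing $x$. The Hardy–Littlewood maximal operator is bounded on $L^2$, so $\int\mu^2\lesssim\int\chi(G')$. We have shown that

$$
|\log u(x)|\le\mu(x)+\sum_{m=1}^n\lambda_{(m)}(T_{f,m}(x)).
$$

By the Cauchy–Schwarz inequality,

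$$
\int_{\{u<1\}}\chi(u)\,dx\lesssim N\Bigl(\int\chi(G')\,dx+\sum_{m=1}^n\int\lambda_{(m)}(T_{f,m})^2\,dx\Bigr). \tag{12}
$$

Multiply (11) and (12) by $r_f$ and sum over all hops. Each term on the right occurs at most $N$ times, so

$$
X_i\lesssim N^2\Bigl(S_i+D_i+\sum_j\int\lambda_{j,i}^2\,dA_j\Bigr).
$$

The last sum is $\lesssim D_i$, by (5) and Lemma 6 in the appendix. This proves the first claim.

For the second claim we use

$$
\Bigl(\frac1N+\gamma\Bigr)\psi(u)\le\frac2N\chi(u)+N\gamma^2(1+u).
$$

For $u\ge1$, this follows from $\gamma\le1/N+N\gamma^2$ and $\psi(u)\le u$. For $u<1$, it follows from $\psi\le\chi$ and $\psi(u)\le|\log u|$. Consequently,

$$
P_i\le\frac2NX_i+N\sum_j\Bigl(\int\gamma_j^2\,dA_j+\sum_{k\in j}r_k\int\gamma_j(T_k)^2\,dU_k^\sigma\Bigr).
$$

By (1), (4), (5) and $\|U_k^\sigma-\hat V\circ T_k\|\le2\sigma$, the expression in parentheses is

$$
\lesssim C_j\Bigl(\int\gamma_j^2\,d\hat V_j+\sigma\,\mathrm{TV}(\gamma_j^2)\Bigr).
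$$

Lemma 6, Lemma 2(b) and $\mathrm{TV}(\gamma^2)\le14\,\mathrm{TV}(\gamma)$ complete the proof. $\square$

## IV. Upper Bounds on End-to-End Delays

### A. Arbitrary Load

**Theorem 1 (Delay bound for arbitrary topologies).** *There is an absolute constant $c_0>0$ such that every network of Section II satisfies, for all $t\ge w>0$,*

$$
\varepsilon_t(w)\le\frac{c_\alpha N^4}{(1-\rho)^2}\Bigl(\frac{\delta}{(1-\rho)w}\Bigr)^{\theta},
\qquad\theta=\min\Bigl\{1-H,\frac{c_0}N\Bigr\}.
$$

*Proof.* We will take $c_0\le1$, so that $N^{2\theta}\lesssim1$. Let $i^*$ be the largest integer with $s_{i^*}\le(1-\rho)w/(288N^2)$. If $i^*<0$, the bound exceeds one for a suitable $c_\alpha$. Otherwise, choose a multiple $t^*$ of $s_{i^*}$ in $[2t,3t]$.

*Reduction to piecewise linear paths.* Replace $A_f$ and $\tau_j$ by their linear interpolations on a fine grid containing $s_0\mathbb Z$, and recompute $A_k$ and $V_j$. As the grid is refined, these functions and the delays of the bits converge locally uniformly. Thus $|\tau_j-V_j|\le2\delta=s_0$ eventually holds on $[0,t^*]$. The sample path bound given by (13) and (14) below depends only on the values of the $A_f$ on $s_0\mathbb Z$. By Fatou's lemma, it also bounds the delayed traffic of the original path.

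*From delays to entropy.* Set $\omega=w/(2N)$. Call a busy period $J$ of link $j$ *long* if $V_j(J)>\omega$. Let $L$ be the total traffic that arrives in long busy periods, summed over all links.

Consider a bit sent by time $t$ whose end-to-end delay exceeds $w$. It reaches the first link that delays it by more than $w/N$ no later than $t+w\le t^*$. There it finds $B_j/C_j>\omega$. Hence $L$ bounds the amount of such traffic.

Let $J$ be long, let $I_k=T_k^{-1}[J]$ for $k\in j$, and put $\eta=(1-\rho)/4$. At resolution $\sigma=\sigma_{i^*}$ we have $3\sigma\le\eta\omega$, so

$$
U_k^\sigma(I_k)\le V_j(J)+3\sigma\le(1+\eta)V_j(J).
$$

Since $\sum_{k\in j}r_k|I_k|=A_j(J)=C_jV_j(J)$, it follows that

$$
\sum_{k\in j}r_k\int_{I_k}(1-u_k)\,dx\ge\bigl(1-\rho(1+\eta)\bigr)A_j(J)\ge3\eta A_j(J).
$$

Apply the Cauchy–Schwarz inequality and $(1-u)_+^2\le\chi(u)$, and sum over $J$ and $j$. This gives

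$$
L\le X_{i^*}/(9\eta^2). \tag{13}
$$

*Recursion over resolutions.* Set $Y_i=2P_i+(c_2+1)ND_i$. For $1\le i\le i^*$, Lemma 3 gives

$$
\tfrac12D_i+N(D_{i-1}-D_i)\le Y_{i-1}-Y_i+S_i .
$$

Lemma 4 gives, for an absolute constant $c_3$,

$$
Y_i\le c_3N\bigl[\tfrac12D_i+N(D_{i-1}-D_i)+S_i\bigr].
$$

Together they yield

$$
Y_i\le\kappa\,(Y_{i-1}+2S_i),\qquad\kappa=\frac{c_3N}{1+c_3N}.
$$

To start the recursion, let $M=\sum_fA_f(t^*)$. The total variation of $B_j$ on $[0,t^*]$ is at most $2A_j(t^*)$. Hence $D_{-1}\le\sum_jC_j\int h(V_j')\lesssim NM$, and Lemma 4 gives $Y_0\lesssim N^3M+NS_0$. Iterating, and using Lemma 4 once more with $D_i\le Y_i/N$, we obtain

$$
X_{i^*}\lesssim N^4\kappa^{i^*}M+N^2\sum_{i=0}^{i^*}\kappa^{i^*-i}S_i . \tag{14}
$$

*Expectations.* A cell of the grid $s_i\mathbb Z$ in which flow $f$ sends an amount $Zr_fs_i$ contributes $r_fs_i\,Z\chi(1/Z)$ to $S_i$. With $p=(1+\alpha)/2$,

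$$
Z\chi(1/Z)\le(1-Z)_++c_\alpha(Z-1)_+^p .
$$

Since $EZ=1$, we have $E(1-Z)_+=E(Z-1)_+$. By (3), $E(Z-1)_+^{p'}\le\alpha b^{p'}/(\alpha-p')$ for $1\le p'<\alpha$, and here $b\le2^{-(1-H)i}$. Therefore

$$
ES_i\le c_\alpha2^{-(1-H)i}\,t^*\sum_fr_f,\qquad EM=t^*\sum_fr_f .
$$

Choose $c_0\le1$ so that $\kappa\le2^{-2c_0/N}$ for all $N$. Then $\sum_i\kappa^{i^*-i}2^{-(1-H)i}\lesssim N2^{-\theta i^*}$. Eqs. (13) and (14) give

$$
\varepsilon_t(w)\le c_\alpha N^4(1-\rho)^{-2}\,2^{-\theta i^*}.
$$

The claim follows from $2^{i^*}\ge(1-\rho)w/(1152N^2\delta)$. $\square$

### B. Light Load

At light load the single-node exponent survives. The proof is an averaged form of the fixed-point argument in [7].

**Theorem 2 (Delay bound at light load).** *If $\rho N\le1/16$, every network of Section II satisfies, for all $t\ge w>0$,*

$$
\varepsilon_t(w)\le c_\alpha N\,(N\delta/w)^{\alpha(1-H)} .
$$

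*Proof.* Keep the reduction and the notation of the previous proof, but let $i^*$ be the largest integer with $s_{i^*}\le\omega$. The case $i^*<0$ is again trivial. Write $G_f=G_{f,i^*}$. Let $O_j$ be the union of the long busy periods of link $j$, so that $\sum_jC_j|O_j|\le L$.

Let $J$ be a long busy period of $j$, let $k=(f,n)\in j$, and let $J_m=T_{f,m}[I_k]$. At any link, $B/C$ is nonnegative and has slope at least $-1$. Hence, for $m<n$,

$$
|J_m|\le|J_{m+1}|+2s_0+\omega+|J_m\cap O_{j(f,m)}| .
$$

We also have $G_f(I_k)\le|J_1|+2\omega$, and both $\omega$ and $|J_n|=|J|$ are at most $V_j(J)$. Using $|I_k|\le2G_f(I_k)+|I_k\cap\{G_f'<\frac12\}|$, we obtain

$$
|I_k|\le6NV_j(J)+2\sum_{m<n}|J_m\cap O_{j(f,m)}|+|I_k\cap\{G_f'<\tfrac12\}| .
$$

Multiplying by $r_k$ and summing over $k$, $J$ and $j$ gives

$$
L\le6\rho NL+2\rho NL+N\sum_fr_f\,|\{G_f'<\tfrac12\}| .
$$

The first two terms add up to at most $L/2$. The last sum is the traffic sent in grid cells with $Z>2$. By (3), $E[Z\mathbf 1_{Z>2}]\le c_\alpha(\delta/s_{i^*})^{\alpha(1-H)}$. Since $s_{i^*}>w/(4N)$, the claim follows. $\square$

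## V. Lower Bounds on End-to-End Delays

### A. A Single Link

Consider one source of rate $\rho C$ at an ideal link of capacity $C$. Let $w\ge\delta$ and $p=8w/\rho$. With probability $\pi=(\rho/2)^\alpha(\delta/p)^{\alpha(1-H)}$, the source is periodic, with period $p$ and uniform phase. It then sends at rate $2C$ for a time $\rho p/4$, and sends the other half of its traffic at a constant rate. With probability $1-\pi$, it has constant rate throughout.

Over an interval of length $s$ we have $Z-1\le\min\{2/\rho,p/s\}\le(2/\rho)(p/s)^{1-H}$, so (3) holds. In the periodic case, at least a quarter of the traffic is delayed by more than $w$. Thus

$$
\varepsilon^*(w)\ge\tfrac14(\rho/2)^\alpha\bigl(\rho\delta/(8w)\bigr)^{\alpha(1-H)} . \tag{15}
$$

### B. Periodic Networks

We now work with ideal links, feedforward routes, and periodic flows with positive piecewise constant rates. All rates, capacities and breakpoints are rational, and a FIFO link preserves this property. Once its input is periodic, a link with load below one reaches its periodic regime in finite time. By induction over the links, it suffices to study that regime.

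We use two operations. First, a flow can be *split* at its source into proportional parts that share the beginning of their routes. This changes nothing on the shared links.

Second, a flow can be *shifted* in time by a rational amount between two links. Shifts can be removed at the end, as follows. Choose $\epsilon>0$ that divides all shifts and a common period $p$. For each $a\in\epsilon\mathbb Z/p\mathbb Z$, take a copy of the network in which all signals lag by $a$. A flow that is to be shifted by $a'$ is routed from copy $a$ of one link to copy $a-a'$ of the next. The result is a feedforward network without shifts. It has the same loads and route lengths, and the same delay distribution at corresponding hops.

Set $Q=\lceil96/\rho\rceil$, and choose the unit of time so that $\delta=(2Q)^{H/(1-H)}$. Call a periodic source of mean rate $r$ *regular* if

$$
A(s,t)-r(t-s)\le r\min\{1,\,2Q(t-s)\}\quad\text{for all } s<t .
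$$

For such a source, $Z-1\le b$ holds surely in (3). After a common uniform random time shift, a collection of regular sources with a common period therefore satisfies the assumptions of Section II.

A flow with a specified period has *width at most $y$* if an interval of length at most $y$, its *core*, carries at least $31/32$ of the traffic of one period. Cores have rational endpoints. The next lemma uses flows of small width to reduce the width of other flows.

**Lemma 5 (Compression step).** *Let $\ell=p/Q$. Consider finitely many flows of two kinds:*

- *blockers, of total mean rate $32m$, each with period $p$ and width at most $\ell$;*
- *targets, of total mean rate $m$, each with a period that is a multiple of $p$ and with width at most $p-3\ell$.*

*After splitting and shifting, these flows can be sent through one link of load at most $\rho$, with the following effect. Periods are preserved. The width of a blocker grows by a factor of at most $9$. A target of width at most $y$ leaves with width at most $y-\frac12\min\{y,\ell\}$. If a target has constant rate, a fraction of at least $2/Q$ of its traffic is delayed by more than $\ell$.*

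*Proof.* Take $C=4Qm$, so that the load is $33/(4Q)\le\rho$. Choose a grid $\epsilon\mathbb Z$ that contains $\ell$, all breakpoints, and the endpoints of all cores. Split a flow with period $np$ into $n\ell/\epsilon$ equal parts. Shift the parts so that their cores start at the distinct grid points, modulo $np$, of $[0,\ell)+p\mathbb Z$ for a blocker and of $[2\ell,3\ell)+p\mathbb Z$ for a target.

The combined rate of the parts is $p$-periodic. At any time, it is an average of the original rate over distinct grid cells of total length $n\ell$. For a flow of mean rate $r$ it is therefore at most $Qr$, of which at most $Qr/32$ comes from outside the cores.

Thus the blockers arrive at rate at most $8C$, and the targets at rate at most $C/4$. Modulo $p$, the cores of the blockers lie in $[0,2\ell]$, so the total arrival rate on $[2\ell,p]$ is at most $C/2$. These cores bring at least $31mp=\frac{31}4C\ell$ of traffic. Hence the backlog exceeds $C\ell$ throughout $[2\ell,4\ell]$, which proves the last claim.

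The slope $\tau'$ is the arrival rate divided by $C$ when the link is busy, and is one otherwise. So $\tau'\le9$ everywhere, $\tau'\le1$ on $[2\ell,p]$, and $\tau'\le\frac12$ on $[2\ell,4\ell]$. A target core of length $y$ lies in $[2\ell,p]$, and its initial part of length $\min\{y,\ell\}$ lies in $[2\ell,4\ell]$. This gives the bounds on the widths. Periods are preserved because $\tau(t+p)=\tau(t)+p$. $\square$

### C. A Cascade of Time Scales

**Theorem 3 (Lower bound).** *Let $c_1=125000$. If $\rho N\ge c_1$, then for all $w\ge\delta$,*

$$
\varepsilon^*(w)\gtrsim\rho\,e^{-1/(1-H)}\,(\delta/w)^{c_1/N}.
$$

*For each $w$, the bound is achieved by a feedforward network of ideal FIFO links with regular periodic sources that share a random phase.*

*Proof.* Let $n=\lfloor N/1284\rfloor$, so that $n\ge Q$. Set $p_i=2^{ni}$ and $\ell_i=p_i/Q$. A *step at level $i$* is an application of Lemma 5 with $p=p_i$.

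Say that $x$ is a *feasible cost* at level $i$ if every set of targets, of total rate $m$, can be given such a step by extending the network in a feedforward manner. The extension may add regular sources of total rate at most $xm$, with routes of at most $N$ links. Each target must cross exactly one additional link, and different parts of the targets may cross different links.

At level $0$ the cost $32$ is feasible. Indeed, a regular source of period one can send $31/32$ of its traffic in a time $1/Q$, and can thus serve as a blocker. At every level, some finite cost is feasible, by Lemma 7 in the appendix and a rescaling of all rates.

Suppose that $x$ is feasible at level $i\ge1$ and that $x'$ is feasible at level $i-1$. We claim that

$$
1+x/2+128x' \tag{16}
$$

is feasible at level $i$. Let $\nu=2Q+n+4$, so that $\nu\le4n$. Divide the targets into $64\nu$ batches of equal rate. Take a new source of constant rate $m/(2\nu)$, which is $32$ times the rate of a batch. Regarded as $p_i$-periodic, it has width $\frac{31}{32}p_i\le p_i-3\ell_i$.

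First give this flow $\nu$ steps at level $i$, as a target. After $2Q$ steps, each of its parts has width at most $\ell_i$. After $n+4$ further steps, the widths are at most $\ell_{i-1}/16$. This requires sources of total rate at most $\nu x\cdot m/(2\nu)=xm/2$.

Then use these parts as the blockers for the batches, one batch after another. After each use, their widths are at most $\ell_{i-1}$. They are therefore admissible targets at level $i-1$, and four steps at that level restore the bound $\ell_{i-1}/16$. All restorations together require sources of total rate at most

$$
64\nu\cdot4x'\cdot m/(2\nu)=128x'm .
$$

Each part of the new flow crosses at most $\nu+5\cdot64\nu=321\nu\le N$ links. The links are added in the order in which they are used, so the network remains feedforward. This proves the claim.

Iterating (16) finitely many times shows that $3+256x'$ is feasible at level $i$, whatever the initial value of $x$. By induction, level $i$ has a feasible cost $x_i$ with $1+x_i\le33\cdot256^i$.

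Let $i$ be the smallest level with $\ell_i\ge w$. Since $w\ge1$, we have $256^i\le256\,(Qw)^{8/n}$. Give one step at level $i$ to a source of constant rate. In the resulting network, the fraction of the total traffic that is delayed by more than $w$ is at least

$$
\frac2{Q(1+x_i)}\gtrsim\rho\,(Q\delta)^{-8/n}(\delta/w)^{8/n}.
$$

Finally, $Q\delta\le(2Q)^{1/(1-H)}$, $(2Q)^{8/n}\le e$, and $8/n\le c_1/N$. $\square$

Since the capacities are rational, each link can be replaced by parallel links of one common capacity, with every flow split evenly among them. The lower bound thus also holds for networks of identical links.

## VI. Scaling of Delay Bounds

**Large delays ($w\to\infty$).** Theorem 2 and Eq. (15) give

$$
\theta^*=\alpha(1-H)\qquad(\rho N\le1/16).
$$

Theorems 1 and 3 and Eq. (15) give

$$
\min\Bigl\{1-H,\frac{c_0}N\Bigr\}\le\theta^*\le\min\Bigl\{\alpha(1-H),\frac{c_1}N\Bigr\}\qquad(\rho N\ge c_1).
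$$

As $\alpha<2$, the two sides agree up to an absolute factor. Raising the load from $c_1/N$ to any value below one changes the exponent by at most such a factor.

**Long routes ($N\to\infty$).** Let $w^*(\varepsilon)=\inf\{w:\varepsilon^*(w)\le\varepsilon\}$. Fix $\rho$, $\alpha$ and $H$. For all sufficiently large $N$ and all $\varepsilon\le1/N$, Theorems 1 and 3 give

$$
w^*(\varepsilon)=\delta\,(1/\varepsilon)^{\Theta(N)} .
$$

The lower bound in this relation also holds for every sufficiently small fixed $\varepsilon$.

**Comparison with tandems.** For fixed $\varepsilon$ and $\beta=\alpha(1-H)$, the bound of [6] on fluid delay quantiles is $O\bigl(N^{(2+\beta)/\beta}(\log N)^{1/\beta}\bigr)$. It assumes that cross traffic satisfies its envelope at the node where it meets the through flow. Theorem 3 shows that no polynomial bound remains when the envelopes are imposed only at the sources. This is so even for feedforward networks, at any fixed positive load, and after averaging over all traffic.

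**Individual flows.** The quantity $\varepsilon_t(w)$ is a rate-weighted average of the violation probabilities of the flows. In a given network, flow $f$ therefore satisfies the bound of Theorem 1 multiplied by $\sum_{f'}r_{f'}/r_f$. In particular, the time-averaged delay distribution of every flow is tight at every load below one. When $\rho N\ge c_1$, a guarantee for every flow cannot be independent of the network: the last target in the proof of Theorem 3 has a fraction $2/Q$ of its traffic delayed beyond an arbitrarily large $w$.

## VII. Conclusions

We have bounded the delay distribution of the total traffic in fluid FIFO networks of any size and topology, at every load below one, using only mean rates and *htss* envelopes at the sources. Outside a window of constant ratio in $\rho N$, we determined the order of the best tail exponent. It has the single-node value at light load, and order $\min\{1-H,1/N\}$ above the window.

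Several questions remain open. We have not located the transition within $1/16<\rho N<c_1$, and we do not know whether $N\theta^*$ converges. The lower bound uses synchronized sources, so the best exponent for independent stationary sources may be larger. The heavy-tailed packetizers of [6] are also not covered by our model.

## Appendix: Technical Lemmas

**Lemma 6 (Maximal stretching and compression).** *In the notation of Section III, every link satisfies, for $i\ge0$,*

$$
\int\gamma^2\,d\hat V\lesssim d_i,\qquad\int\lambda^2\,dV\lesssim d_i .
$$

*Proof.* A finite family of intervals has a subfamily with the same union that covers no point more than twice. If $\int_J\varphi>a|J|$ for every interval $J$ of the family, with $a>0$, this subfamily satisfies

$$
\sum|J|\le\frac4a\int_{\{\varphi>a/2\}}\varphi\,dt . \tag{17}
$$

By (9), this applies to $\{\gamma>y\}$ with $\varphi=v-1$ and $a=y$. Integrating against $2y\,dy$ over $(0,7)$ gives

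$$
\int\gamma^2\,dt\le8\int(v-1)_+\min\{7,2(v-1)\}\,dt\lesssim d_i .
$$

The first claim follows, since $\gamma^2v\le2\gamma^2+49\,v\mathbf 1_{v>2}$ and $v\mathbf 1_{v>2}\le2q(v)$.

For $y>0$, the set $\{\lambda>y\}$ is a union of open intervals $J$ with $V(J)+2s<e^{-y}|J|$. For these intervals, both $V(J)$ and $\hat V(J)$ are less than $e^{-y}|J|$. Apply (17) to a finite cover of a compact subset, with $\varphi=1-v$ and $a=1-e^{-y}$. By inner regularity, the $dV$-measure of $\{\lambda>y\}$ is at most

$$
\frac4{e^y-1}\int_{\{1-v>a/2\}}(1-v)\,dt .
$$

Hence

$$
\int\lambda^2\,dV\le\int(1-v)_+\int_{\{y>0:\ 1-e^{-y}<2(1-v)\}}\frac{8y}{e^y-1}\,dy\,dt .
$$

The inner integral is at most $32(1-v)$ when $0<1-v\le\frac14$, and it is always less than $14$. The right side is therefore $\lesssim\int(1-v)_+^2\,dt\lesssim d_i$. $\square$

The last lemma adapts the hierarchical construction of [8]. It gives no useful bound on the traffic consumed, and none is needed.

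**Lemma 7 (Initial blocker).** *In the setting of Section V-B, let $p\ge1$ be rational. There is a finite feedforward network with regular $p$-periodic sources, loads at most $\rho$, and routes of at most $2Q+2$ links, one of whose output flows has width at most $p/Q$.*

*Proof.* The *density* of a flow is its rate divided by its mean rate. Say that a $p$-periodic flow has *strength* $a$ if, after a shift, there is $y\in(0,a]$ such that the density

- is at least $Q$ on $[-y,0]$, with integral $Q(y+a)$ there;
- equals one on $[0,2a]$;
- is at most one on the rest of the period.

For small $a$, there is a regular source of strength $a$. Take $y=a$, density $2Q$ on $[-a,0]$, density one on $[0,2a]$, and a suitable positive constant density elsewhere.

Send a flow of strength $a$ alone through a link whose capacity is $Q$ times its mean rate. The delay rises from $0$ to $a$ on $[-y,0]$, and returns to $0$ at time $a+z$, where $z=a/(Q-1)$. Thus $\phi=\tau-a$ is a homeomorphism of $[0,p]$ with $\phi(t)\le t$, and

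$$
\phi(t)=t/Q\ \text{ on }[0,a+z],\qquad
\phi(t)=t-a\ \text{ on }[a+z,p-y],\qquad
\phi'\ge1\ \text{ on }[p-y,p].
$$

Let a probe flow of constant rate cross $\nu$ copies of this link, with a shift by $-a$ after each, and neglect for the moment its effect on the backlogs. Its time change is the iterate $\phi^\nu$. Suppose that $\nu a+z\le p-y$. Then $\phi^\nu$ maps $[0,\nu a+z]$ onto $[0,z]$ with slope at most $1/Q$. It has slope one on $[\nu a+z,p-y]$, and slope at least one on $[p-y,p]$.

Take $\nu=2Q+1$ and $a\le p/(4Q)$. Then $\nu a+z=Q(z+2a)$, and the part with slope one has length at least $p-(2Q+3)a\ge4a$. The probe therefore leaves with strength $2a$. Starting from strength $2^{-l}p/(2Q)$ with $l$ large, we reach strength $p/(2Q)$ in $l$ stages.

In a final stage, take $\nu=2Q-2$. The last probe then carries more than a fraction $1-1/Q>31/32$ of its traffic in an interval of length $z<p/Q$.

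It remains to account for the traffic of the probes. Give each probe a rate $\xi$ times that of the flow it meets at each of its $\nu$ links, where $\xi\in(0,1)$ is rational. The loads are $(1+\xi)/Q\le\rho$. The periodic backlog is continuous in the cumulative arrivals, and composition and inversion of homeomorphisms are continuous. By induction over the finitely many stages, the time changes converge uniformly to those computed above as $\xi\to0$. The two strict inequalities therefore persist for small $\xi$. Each flow crosses at most $2Q+1$ links as a probe, and one more link in the next stage. $\square$
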